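\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}

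\title{Polynomial Linear System Solving with Errors:\\ a subspace theorem for key equations, and new bounds\\ for sparse systems and scattered errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polynomial linear system solving with errors (PLSwE), the solution of an $n\times n$ system $A(x)\by=\bb(x)$ must be recovered from $L$ evaluations, some of them wrong. The known algorithms absorb the errors into a locator polynomial, and they need more evaluations than the degree of the solution.

We prove a general theorem that replaces the locator. Fix $\eps>0$ and take linear interpolation conditions at $L$ distinct points on a fixed number of unknown polynomials, in characteristic zero or at least $\eps L$. Each subset of the conditions defines a module, and a gap of $\eps L$ in its minimal degrees singles out a subspace. We show that the exponentially many subsets give only polynomially many subspaces, and we list them in deterministic polynomial time.

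Two bounds for PLSwE follow, for large $L$ and random evaluation points in a large enough field of characteristic at least $L$. First, if the rows of $A$ have at most $w$ nonzero entries, with $w$ fixed, then $\tau$ adversarial errors are corrected as soon as $(1-\eps)L>w\deg A+\deg\bb+2\tau$. This count is independent of $n$, is optimal up to $\eps$, and is reached by early termination without any degree bound. Second, for an arbitrary system, Cabay's bound plus $\tau+\eps L$ evaluations, together with one reliable evaluation at a fresh random point, suffice even when every coordinate has its own $\tau$ adversarial errors. The running times are polynomial, with very large exponents.
\end{abstract}

\section{Introduction}

A nonsingular polynomial linear system $A(x)\by(x)=\bb(x)$ of dimension $n$ has a unique solution $\by=\bv/d$, a vector of rational functions. Evaluation-interpolation distributes its computation: each of $L$ nodes solves the system at one point, and a master node rebuilds $\by$ from the answers. When some answers may be wrong, the task of the master is called \emph{polynomial linear system solving with errors} (PLSwE) \cite{BK14,KPSW17}. The master sees the answers and a few parameters, but not the system itself. The quantity to minimize is $L$.

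Given bounds $N>\deg\bv$ and $D>\deg d$, the error-free count is
\begin{equation}\label{eq:LL}
\LL(N,D)=\min\bigl\{N+D-1,\ \max\{\deg A+N,\ \deg\bb+D\}\bigr\},
\end{equation}
where the second term is Cabay's bound \cite{Cab71}. Kaltofen, Pernet, Storjohann and Waddell \cite{KPSW17} correct $\tau$ wrong nodes with $\LL(N,D)+2\tau$ evaluations. Our starting point is the paper of Guerrini, Lebreton and Zappatore \cite{GLZ21}. They lower this count to $\LL(N,D)+\tau+\lceil\tau/n\rceil$ for random errors, and they give early termination algorithms that adapt to the actual degrees and number of errors. Later work treats multiplicities, poles, and mixtures of random and adversarial errors \cite{GLLZ23,AGL25}; see also \cite{BCDZ25} for polynomial solutions.

These results linearize the problem in the manner of Welch and Berlekamp, by multiplying the unknowns by a polynomial that vanishes at the wrong points. This limits the structure that can be used. For instance, a row of a sparse system has far fewer coefficients than $\by$, so one would like to interpolate the rows. But the locator multiplies every entry of the row, while each point gives only one equation. Likewise, if different coordinates are wrong at different nodes, each coordinate needs its own locator, and the common denominator behind Cabay's bound is lost. Both problems would be plain linear algebra if the error positions were known. We ask what it costs not to know them.

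Our first contribution answers this for all linear key equations with a fixed number of unknown polynomials, in characteristic zero or at least linear in the input size (Theorem~\ref{thm:main}). If the correct conditions isolate a solution, or a space of solutions, with a margin of $\eps L$ in the degree, then it belongs to a list that is computed in polynomial time without knowing which conditions are correct. The statement is modelled on the parametric form of Schmidt's subspace theorem \cite{Sch80}.

Our second contribution is a bound far below Cabay's for systems with at most $w$ nonzero entries per row, $w$ being fixed. With random evaluation points, we replace $\LL(N,D)$ by
\begin{equation}\label{eq:Lw}
\LL_w=w\deg A+\deg\bb+1 .
\end{equation}
Up to $\eps L$, a random error costs one evaluation and an adversarial error costs two (Theorem~\ref{thm:sparse}), and this is optimal (Proposition~\ref{prop:lower}). For a tridiagonal system of degree $\delta$ we have $\LL_3=4\delta+1$, while $\LL(N,D)$ is typically about $n\delta$. Neither the degrees nor the positions of the nonzero entries have to be known.

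Our third contribution concerns arbitrary systems in which each coordinate has its own $\tau$ adversarial errors, so that possibly no node is entirely right. With random points and one reliable evaluation, $\LL(N,D)+\tau+\eps L$ evaluations suffice (Theorem~\ref{thm:scattered}). The number of unknowns is not fixed here, yet the running time is polynomial in $n$. Both applications assume that $L$ exceeds a constant and that the field is large enough and of characteristic at least $L$. A field of polynomial size suffices, in the second case provided $n=O(L)$.

\smallskip
The proof of Theorem~\ref{thm:main} builds on recent work on Reed--Solomon codes. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26} list decode these codes up to capacity in large characteristic. They interpolate a differential equation in ``hidden derivatives'' of the message and solve it by Kopparty's method \cite{Kop15}; see \cite{HKS26} for an exposition. Jeronimo \cite{Jer26} made the list size independent of the field, and Dao, Kominers and Thaler made the time polynomial in the logarithm of the field size (see \cite[Section~1]{YZ26}). Reed--Solomon decoding is one particular key equation with two unknowns.

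The closest work is that of Yuan and Zhu \cite[Section~1.2 and Theorem~3.12]{YZ26}. They extend the interpolation to polynomial vectors. From a gap in a reduced basis they pass, through minors, to a hyperplane on which a differential polynomial vanishes, and then to a scalar differential equation. Section~\ref{sec:interp} and our use of exterior powers take the same route, with self-contained proofs. They apply it to a single module, built from a hypothetical list of codewords, to prove a combinatorial bound. What is new here is that one computable equation serves all subsets of the conditions, that the subspaces can then be counted and reconstructed, and the bounds for PLSwE. The idea of saving samples by reconstructing linear relations, without errors, appears in \cite{Liu24}.

All our exponents are very large. The results concern the number of evaluations that suffices in polynomial time, and we do not propose the algorithms for practical use.

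\smallskip
Section~\ref{sec:PLSwE} sets up the error models and the key equations. Section~\ref{sec:subspace} proves the subspace theorem, Section~\ref{sec:bounds} the new bounds, and Section~\ref{sec:ET} treats early termination.

\section{Polynomial Linear System Solving with Errors}\label{sec:PLSwE}

Let $A\in\Fq[x]^{n\times n}$ be nonsingular and $\bb\in\Fq[x]^n$ nonzero. Write $\by=A^{-1}\bb=\bv/d$ with $\gcd(v_1,\dots,v_n,d)=1$, and put
\[
h=\max\{\deg\bv,\deg d\}\le n\max\{\deg A,\deg\bb\}.
\]

\subsection{Evaluation points and error models}\label{sec:models}

As in \cite{GLZ21}, we leave rank drops aside, and we fix a set $\Omega\subseteq\Fq$ on which $\det A$ does not vanish. The points $\alpha_1,\dots,\alpha_L$ are drawn uniformly from $\Omega$ without repetition. The master receives them with a matrix $Y=(y_{i,j})\in\Fq^{n\times L}$, obtained from $(\by(\alpha_1),\dots,\by(\alpha_L))$ in one of two ways.
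\begin{itemize}
\item \emph{Node errors.} The columns in a set $E_r$, fixed in advance, are replaced by independent uniform vectors. An adversary who sees everything then alters at most $\tau$ columns. We write $E$ for the set of all replaced or altered columns. The case $\tau=0$ is the random model of \cite{GLZ21}, and the case $E_r=\emptyset$ is the model of \cite{KPSW17}.
\item \emph{Scattered errors.} An adversary who sees everything alters at most $\tau$ entries in each row.
\end{itemize}

\subsection{Key equations and separated subspaces}\label{sec:key}

Let $\F$ be any field and $\K=\F(x)$. A \emph{shift} $\xi\in\mathbb Z^s$ gives a column vector $\ff\in\F[x]^s$ the degree $\deg_\xi\ff=\max_c(\deg f_c+\xi_c)$. Let $\MM\subseteq\F[x]^s$ be a submodule of rank $s$. The determinant $\det\MM$ of a basis has degree $\codim\MM=\dim_\F\F[x]^s/\MM$. We use the following standard facts \cite{BLV06}.

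The module $\MM$ has a \emph{reduced} basis $\bp_1,\dots,\bp_s$, of shifted degrees $\lambda_1\le\dots\le\lambda_s$, which means that $\deg_\xi\sum g_i\bp_i=\max(\deg g_i+\lambda_i)$ for all polynomials $g_i$. Thus $\lambda_i$ is the least degree within which $\MM$ has $i$ independent vectors. We have
\begin{equation}\label{eq:sum}
\lambda_1+\dots+\lambda_s=\codim\MM+\xi_1+\dots+\xi_s ,
\end{equation}
and the degrees of a non-reduced basis have a larger sum. The \emph{Popov basis} is a reduced basis, in a different order, with the following shape. Its $c$th diagonal entry has some degree $\delta_c$, the other entries of row $c$ have smaller degree, and column $c$ has shifted degree $\delta_c+\xi_c$. In particular $\sum\delta_c=\codim\MM$.

For a subspace $V\subseteq\K^s$, a reduced basis of $V\cap\F[x]^s$ can be computed in polynomial time. It identifies this module with $\F[x]^{\dim V}$, preserving degrees if the degrees of the basis are taken as the new shift.

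For $1\le i<s$, let $U_i(\MM)$ be the $\K$-span of $\bp_1,\dots,\bp_i$. We call it a \emph{$g$-separated subspace} of $\MM$ if $\lambda_{i+1}-\lambda_i\ge g>0$. For $i=1$, this says that the key equations defining $\MM$ have a unique smallest solution up to proportionality, which stays unique when the degree bounds are relaxed by less than $g$.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item Let $a\ge\lambda_1$ and $g>0$. There is a subspace $U$ that contains all vectors of $\MM$ of degree at most $a$, is spanned by vectors of $\MM$ of degree at most $a+g$, and is either $\K^s$ or $(g/s)$-separated.
\item Suppose $\Lambda\MM'\subseteq\MM\subseteq\MM'$ for a polynomial $\Lambda$ of degree $t<g$. If $U_i(\MM)$ is $g$-separated, then $U_i(\MM')$ is $(g-t)$-separated and equals $U_i(\MM)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\lambda_s\le a+g$, take $\K^s$. Otherwise there are fewer than $s$ steps from the last $\lambda_i\le a$ to the first $\lambda_i>a+g$, and one of them exceeds $g/s$.

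(2) We have $\lambda_l(\MM)-t\le\lambda_l(\MM')\le\lambda_l(\MM)$ for all $l$. This gives the gap, and shows that $\bp_1,\dots,\bp_i$ have degree less than $\lambda_{i+1}(\MM')$.
\end{proof}

We now describe key equations of which only some are correct. A \emph{family of local conditions} at distinct points $\alpha_1,\dots,\alpha_L\in\F$ consists of finite sets $\FF_1,\dots,\FF_L$ of proper submodules of $\F[x]^s$, where each $M\in\FF_j$ has determinant $(x-\alpha_j)^{\codim M}$. Each $M$ is given by its Popov basis $G_M$. The family has \emph{size at most $\sigma$} if
\[
\sum_j\sum_{M\in\FF_j}\codim M\le\sigma .
\]
A \emph{selection} is a module obtained by intersecting at most one member of each $\FF_j$. Localized at $\alpha_j$, it equals the member chosen there, if there is one. At all other primes it equals $\F[x]^s$. Its determinant is therefore the product of those of the chosen members.

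For example, $L$ equations $\bu_j\cdot\ff(\alpha_j)=0$ form a family of size $L$, with one selection for each subset of the equations. Multiplicities and several conditions per point are also allowed.

\section{A subspace theorem for key equations}\label{sec:subspace}

\begin{theorem}\label{thm:main}
For all $s\ge2$ and $0<\eps\le1$, there are a constant $C$ and a deterministic algorithm with the following property. Let $\sigma\ge2$, and let $\F$ have characteristic zero or at least $\eps\sigma$. Given a shift and a family of local conditions on $\F[x]^s$ of size at most $\sigma$, the algorithm uses at most $\sigma^C$ field operations and outputs at most $\sigma^C$ subspaces of $\K^s$. They include every $\eps\sigma$-separated subspace of every selection.
\end{theorem}

In this section, implied constants depend only on $s$ and $\eps$. We first treat the $\eps\sigma$-separated subspaces of dimension $s-1$, which we call \emph{target hyperplanes}. The proof has three steps: we find a differential equation satisfied on all of them, we parametrize its solutions, and we extract a finite list. Exterior powers then give the general case.

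\subsection{One differential equation for all selections}\label{sec:interp}

Put $k=\lceil5/\eps\rceil$. We use indeterminates $Y_{c,i}$, for $1\le c\le s$ and $0\le i\le r$, standing for the $i$th derivative of the $c$th coordinate. The variable $Y_{c,i}$ belongs to \emph{group} $c$ and has \emph{weight} $i+1$. Given integers $W$ and $e$, a monomial of weight at most $W$ is \emph{typical} if its weight is at least $W-e$ and its degree in each group lies between $(k-1)e$ and $(k+1)e$.

\begin{lemma}\label{lem:typical}
There are positive integers $r,W,e$, depending only on $s$ and $k$, such that at most a fraction $1/k$ of the monomials of weight at most $W$ are not typical.
\end{lemma}

\begin{proof}
Choose $r$ so that $\eta=\sum_{i=0}^r1/(i+1)$ is at least $2sk^2$, and put $\nu=s(r+1)+1$. For an integer $\theta$, let $W=\nu\theta$ and $e=\lfloor\theta\eta/k\rfloor$. Let $b_{c,i}$ be the exponents of a uniformly random monomial of weight at most $W$. Put $t_{c,i}=(i+1)b_{c,i}/\theta$ and $t_0=\nu-\sum t_{c,i}$.

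As $\theta\to\infty$, these $\nu$ numbers converge in law to the uniform distribution on the simplex of nonnegative vectors of sum $\nu$. There, each coordinate has mean $1$ and variance less than $1$, and distinct coordinates are negatively correlated. So the normalized degree $\sum_it_{c,i}/(i+1)$ in group $c$ has mean $\eta$ and variance less than $2$.

In the limit, a monomial is not typical only if one of these $s$ degrees deviates from $\eta$ by at least $\eta/k$, or if $t_0\ge\eta/k$. By the inequalities of Chebyshev and Markov, this has probability at most $2sk^2/\eta^2+k/\eta<1/k$. It remains to take $\theta$ large.
\end{proof}

Fix these integers. For a polynomial $Q$ in the $Y_{c,i}$ and a matrix $G$ over $\K$ with $s$ rows, let $Q\circ G$ be the result of substituting $Y=GZ$ by the Leibniz rule:
\[
(Y_{c,i})_c\longmapsto\sum_{l=0}^i\binom il\,G^{(l)}\,(Z_{c,i-l})_c .
\]
This never increases the weight, and $(Q\circ G)\circ G'=Q\circ(GG')$.

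\begin{lemma}\label{lem:interp}
One can compute in $\sigma^{O(1)}$ operations a nonzero combination $Q$ of typical monomials, with coefficients in $\F[x]$ of degree at most $2e\sigma$, such that $(\det\MM)^{(k-2)e}$ divides $Q\circ G$ for every selection $\MM$ and every matrix $G$ with columns in $\MM$.
\end{lemma}

\begin{proof}
The determinants of the members of a selection are coprime, so it is enough to obtain the property for each member $M$ of the family. By the Smith form, $M$ has a basis $P\Gamma$ with $P$ unimodular and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_s)$. Any $G$ with columns in $M$ is a polynomial right multiple of $P\Gamma$, so we only need to consider $(Q\circ P)\circ\Gamma$.

The polynomial $Q\circ P$ has weight at most $W$ and coefficients in $\F[x]$. The substitution $\Gamma$ sends $Y_{c,i}$ to $\gamma_cZ_{c,i}$ plus terms of the same group and of smaller weight. Expand it, and consider a term that contributes to a typical monomial. It has lost weight at most $e$, so at most $e$ of its factors are terms of smaller weight. It therefore contains at least $(k-2)e$ factors $\gamma_c$ for each $c$. Thus the coefficient of every typical monomial is automatically divisible by $(\det M)^{(k-2)e}$.

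Let $\mathcal N$ be the number of monomials of weight at most $W$. Divisibility of the other coefficients amounts to at most $(k-2)e\codim M\cdot\mathcal N/k$ linear conditions over $\F$. The whole family imposes at most $e\sigma\mathcal N$ conditions, and $Q$ has at least $(2e\sigma+1)\mathcal N/2$ unknown coefficients. So a nonzero solution exists. It is found by linear algebra, by imposing the divisibility on each $Q\circ G_M$.
\end{proof}

A polynomial vector is \emph{primitive} if its entries are coprime.

\begin{lemma}\label{lem:vanish}
Let $H$ be a target hyperplane. Then $Q\circ G=0$ for every matrix $G$ over $\K$ with columns in $H$. Moreover, $H$ is the kernel of a primitive row vector $\ba$ of degree at most $\sigma$.
\end{lemma}

\begin{proof}
Let $H=U_{s-1}(\MM)$ for a selection $\MM$, and put $\mu=\codim\MM\le\sigma$. In the Popov basis of $\MM$, let $\pi$ be the column of shifted degree $\lambda_s$. The other columns form a matrix $G_0$ that spans $H$. Its maximal minors have degree at most $\sum\delta_c\le\sigma$, which gives the claim on $\ba$.

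It remains to show $Q\circ G_0=0$. If row $\pi$ of $G_0$ is zero, this holds because every typical monomial involves group $\pi$. Otherwise that row has degree between $0$ and $\lambda_s-\eps\sigma-\xi_\pi=\delta_\pi-\eps\sigma$, and each other row $c$ has degree $\delta_c$. The row degrees thus sum to at most $\mu-\eps\sigma$. Every coefficient of $Q\circ G_0$ then has degree at most
\[
2e\sigma+(k+1)e(\mu-\eps\sigma)\le(k-2)e\mu+e\sigma\bigl(5-(k+1)\eps\bigr)<(k-2)e\mu .
\]
By Lemma~\ref{lem:interp}, it is divisible by a polynomial of degree $(k-2)e\mu$, so it is zero.
\end{proof}

We call such a vector $\ba$ a \emph{target row}.

\begin{lemma}\label{lem:scalar}
For all indices $\pi\ne c$, one can compute a nonzero $R\in\F[x][X_0,\dots,X_r]$, of degree at most $2e\sigma$ in $x$ and at most $W$ in the $X_i$, with the following property. For every target row $\ba$ with $a_\pi\ne0$, the function $\rho_c=-a_c/a_\pi$ satisfies $R(x,\rho_c,\rho_c',\dots,\rho_c^{(r)})=0$.
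\end{lemma}

\begin{proof}
View $Q$ as a polynomial in the groups other than $\pi$ and $c$. Let $Q_0(Y_\pi,Y_c)\neq0$ be the coefficient of one of its monomials of least degree. By Lemma~\ref{lem:vanish}, $Q$ vanishes under the substitution $Y_\pi=\sum_{c'\ne\pi}\rho_{c'}Z_{c'}$ and $Y_{c'}=Z_{c'}$. Taking the part of least degree in the other groups, we see that $Q_0$ vanishes under $Y_\pi=\rho_cZ$ and $Y_c=Z$.

Now substitute $Y_{\pi,i}=\sum_l\binom ilX_lZ_{i-l}$ and $Y_{c,i}=Z_i$ in $Q_0$. Over $\K(Z_0,\dots,Z_r)$ this change of variables is triangular with diagonal $Z_0$, so the result is nonzero. Let $R$ be any nonzero coefficient of it as a polynomial in the $Z_i$.
\end{proof}

\subsection{Parametrizing the solutions}

If the characteristic is positive and at most $W$, then $\sigma\le W/\eps$ is bounded, and Theorem~\ref{thm:main} follows by trying all selections. We exclude this case from now on.

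\begin{lemma}\label{lem:param}
One can compute in $\sigma^{O(1)}$ operations a set of $O(\sigma)$ row vectors $\Phi$ over $\F[x]$, depending polynomially on $O(1)$ parameters with degree $\sigma^{O(1)}$, such that every target row is a scalar multiple of a value of some $\Phi$ at parameters in $\overline\F$.
\end{lemma}

\begin{proof}
Let $\ba$ be a target row, and choose $\pi$ with $a_\pi\ne0$.

\emph{Taylor expansions.} Fix $c\neq\pi$, and let $R_0=R$ be given by Lemma~\ref{lem:scalar}. As long as $R_l$ involves some $X_i$, let $R_{l+1}$ be its derivative with respect to the highest one. These polynomials are nonzero by our assumption on the characteristic, and after at most $W$ steps we reach an element of $\F[x]$. So $\rho_c$ is a solution of some $R_l$ and not of $R_{l+1}$. Let $X_i$ be the highest variable of this $R_l$.

For all but finitely many $\beta\in\overline\F$, we can expand $\rho_c=\sum z_m(x-\beta)^m$, and the value $\kappa$ of $R_{l+1}(x,\rho_c,\dots,\rho_c^{(i)})$ at $\beta$ is nonzero. It is a polynomial in $\beta,z_0,\dots,z_i$ of degree at most $d_0=2e\sigma+W$. For $m\ge1$, the coefficient of $(x-\beta)^m$ in the equation $R_l=0$ reads
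\begin{equation}\label{eq:rec}
(m+1)\cdots(m+i)\,\kappa\,z_{m+i}=T_m(\beta,z_0,\dots,z_{m+i-1}).
\end{equation}
Each monomial of $T_m$ has degree at most $d_0$. Its factors $z_{m_1+i},z_{m_2+i},\dots$ of index above $i$ satisfy $m_j<m$ and $\sum m_j\le m$. Hence $\sum(2m_j-1)\le2m-2$.

The integer factor in \eqref{eq:rec} vanishes in $\F$ for at most $r(2/\eps+1)$ values $m\le2\sigma$. Take as parameters $\beta,z_0,\dots,z_i$ and the numbers $\kappa^{2m-1}z_{m+i}$ for these values of $m$. Multiply \eqref{eq:rec} by $\kappa^{2m-2}$. By induction, for every $m\le2\sigma$, the number $\kappa^{2m-1}z_{m+i}$ is a polynomial of degree at most $(2m-1)d_0$ in the parameters, and this polynomial depends only on $R_l$.

Do this for all $c\ne\pi$ with a common $\beta$. We obtain polynomials $\kappa_c$ in the parameters and $P_c$ in the parameters and $x$, of degree $O(\sigma^2)$, such that at the parameters belonging to $\ba$,
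\[
\kappa_c\ne0\qquad\text{and}\qquad\kappa_c\,\rho_c\equiv P_c\pmod{(x-\beta)^{2\sigma+1}} .
\]
Here $\kappa_c$ is the power $\kappa^{4\sigma}$.

\emph{Pad\'e approximation.} Let $\mu=\deg\ba\le\sigma$. Consider the linear system
\[
\kappa_ca'_c+P_ca'_\pi\equiv0\pmod{(x-\beta)^{2\sigma+1}}\qquad(c\ne\pi)
\]
in the $\nu=s(\mu+1)$ coefficients of a row $\ba'$ of degree at most $\mu$. At the parameters belonging to $\ba$, any solution satisfies $a_\pi a'_c=a_ca'_\pi$, since the two sides are congruent and have degree at most $2\sigma$. As $\ba$ is primitive, the solutions are exactly the scalar multiples of $\ba$. So the matrix of the system has rank $\nu-1$.

Multiply it on the left by the matrix $(\theta^{jl})_{j,l}$ with $\nu-1$ rows, where $\theta$ is one more parameter. This preserves the rank for all but finitely many $\theta\in\overline\F$ \cite{GR08}. The signed maximal minors of the product then form a nonzero multiple of $\ba$, and we take them as the coefficients of $\Phi$.

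The vector $\Phi$ depends only on $\pi$, on $\mu$ and on the indices $l$, which leaves $O(\sigma)$ choices. All computations are on polynomials of degree $\sigma^{O(1)}$ in $O(1)$ variables, so they have polynomial cost.
\end{proof}

\subsection{Extracting the list}

For a row $\ba$ and $M\in\FF_j$, let $o_M(\ba)$ be the largest integer $o\le\codim M$ such that $(x-\alpha_j)^o$ divides $\ba G_M$. The next lemma shows that these integers determine a target row.

\begin{lemma}\label{lem:unique}
Let $\ba$ be a target row and $\ba'$ a polynomial row. If $o_M(\ba')\ge o_M(\ba)$ for all $M$, and $\deg_{-\xi}\ba'\le\deg_{-\xi}\ba$, then $\ba'$ is proportional to $\ba$.
\end{lemma}

\begin{proof}
Let $\ker\ba=U_{s-1}(\MM)$, and let $B=(\bp_1,\dots,\bp_s)$ be a reduced basis of $\MM$. Put $\Pi=\prod(x-\alpha_j)^{o_M(\ba)}$, the product being over the members $M\in\FF_j$ chosen in $\MM$. Since $\ba$ is primitive, the ideal $\ba M$ contains $\det M$, so it is generated by $(x-\alpha_j)^{o_M(\ba)}$. By localization, $\ba\MM=\Pi\,\F[x]$, and also $\ba'\MM\subseteq\Pi\,\F[x]$.

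Thus, up to a constant, $\ba$ is $\Pi$ times the last row of $B^{-1}$. By Cramer's rule and \eqref{eq:sum}, entry $c$ of that row has degree at most $\xi_c-\lambda_s$. Hence $\deg_{-\xi}\ba\le\deg\Pi-\lambda_s$. For $i<s$, the polynomial $\ba'\bp_i$ is a multiple of $\Pi$ of degree at most $\deg\Pi-\lambda_s+\lambda_i<\deg\Pi$. So $\ba'$ vanishes on $\ker\ba$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Hyperplanes.} Take a vector $\Phi$ from Lemma~\ref{lem:param}. For each $j$ and $M\in\FF_j$, form the Taylor coefficients at $\alpha_j$, of order less than $\codim M$, of the entries of $\Phi G_M$. These are at most $s\sigma$ polynomials in the parameters. Their \emph{zero pattern} at a point, that is, the set of those that vanish there, determines all the integers $o_M(\Phi)$.

A set of $m$ polynomials of degree at most $\Delta$ in $t$ variables has at most $\binom{m\Delta+t}{t}$ zero patterns \cite{RBG01}. Here this is $\sigma^{O(1)}$. We enumerate the patterns over $\overline\F$ by adding one polynomial at a time and keeping the partial patterns that occur. To test one, we encode its inequations as a single equation with a new variable. By the effective Nullstellensatz \cite{Kol88}, a system of degree $\sigma^{O(1)}$ in $O(1)$ variables has no solution if and only if $1$ is a combination of its equations with multipliers of degree $\sigma^{O(1)}$. This is a linear system over $\F$ of polynomial size.

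For each pattern, with integers $(o_M)$, consider the nonzero rows $\ba'$ over $\F[x]$ of degree at most $\sigma$ with $o_M(\ba')\ge o_M$ for all $M$. If there are any, we find one of least $(-\xi)$-degree by linear algebra and output its kernel. By Lemmas~\ref{lem:param} and~\ref{lem:unique}, every target hyperplane is output.

\emph{General case.} Let $U=U_i(\MM)$ be $\eps\sigma$-separated, and put $\ell=s-i$. The modules $\bigwedge^\ell M$ form a family of local conditions of rank $\binom s\ell$. Its size is at most $2^s\sigma$, because $\det\bigwedge^\ell M=(\det M)^{\binom{s-1}{\ell-1}}$. By localization, $\bigwedge^\ell\MM$ is one of its selections.

Give the coordinate indexed by an $\ell$-set $J$ the shift $\sum_{c\in J}\xi_c$. The basis vector $\bp_J=\bigwedge_{j\in J}\bp_j$ has degree at most $\sum_{j\in J}\lambda_j$. By \eqref{eq:sum}, applied to $\MM$ and to $\bigwedge^\ell\MM$, equality holds and this basis is reduced. The largest degree is attained at $J_0=\{i+1,\dots,s\}$, and the next is smaller by $\lambda_{i+1}-\lambda_i$.

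So the span $H$ of the $\bp_J$ with $J\ne J_0$ is an $\eps\sigma$-separated hyperplane. It is found by the first part, with parameters $2^s\sigma$ and $2^{-s}\eps$. Finally
\[
U=\bigl\{\ff\in\K^s:\ \ff\wedge\textstyle\bigwedge^{\ell-1}\K^s\subseteq H\bigr\},
\]
which is computed by linear algebra. We do this for every $i$.
\end{proof}

Before returning to PLSwE, we note a consequence for sums of generalized Reed--Solomon codes with arbitrary multipliers. The case $s=1$ is the list decoding of Reed--Solomon codes up to capacity.

\begin{corollary}\label{cor:codes}
Fix $s\ge1$ and $0<\eps\le1$, and let $\F$ have characteristic zero or at least $\eps L$. Given distinct points $\alpha_j$ and vectors $\bu_j\in\F^s$, encode $\ff\in\F[x]^s$ as $(\bu_j\cdot\ff(\alpha_j))_{j\le L}$. Suppose that every nonzero $\ff$ with $\deg f_c<k_c+\eps L$ for all $c$ has an encoding of weight greater than $\tau$. Then all $\ff$ with $\deg f_c<k_c$ whose encoding is within distance $\tau$ of a given word can be listed in $L^{O(1)}$ field operations.
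\end{corollary}

\begin{proof}
For the word $(y_j)$, use the conditions $\bu_j\cdot\bphi(\alpha_j)=y_j\psi(\alpha_j)$ and the shift $(1-k_1,\dots,1-k_s,0)$. Select the positions where $\ff$ agrees with the word. This selection contains $(\ff,1)$, of degree $0$. If it contains $(\bphi,\psi)$ of degree at most $\eps L$, then the encoding of $\bphi-\psi\ff$ has weight at most $\tau$, so $\bphi=\psi\ff$. Hence the line through $(\ff,1)$ is $\eps L$-separated.
\end{proof}

\section{New bounds for PLSwE}\label{sec:bounds}

\subsection{Sparse systems}

Assume that each row of $A$ has at most $w\le n$ nonzero entries, and recall $\LL_w$ from \eqref{eq:Lw}.

\begin{theorem}\label{thm:sparse}
For all $w\ge1$ and $0<\eps<1$, there is a constant $C$ such that the following holds in the model of node errors. Suppose that $L\ge C$, that $\Fq$ has characteristic at least $L$, and that $|\Omega|\ge C(L+h)$. Algorithm~\ref{algo:sparse} uses at most $(nL)^C$ field operations. With probability at least
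\[
1-\frac{C\,n^w(L+h)}{2^L\,|\Omega|},
\]
whatever the adversary does, it returns either $\by$ or \textsc{fail}, and it returns $\by$ if
\begin{equation}\label{eq:sparse}
(1-\eps)L\ \ge\ \LL_w+|E|+\tau .
\end{equation}
\end{theorem}

The algorithm recovers equations satisfied by $\by$. A \emph{sparse equation} is a pair $\ff=(\ba,c)\in\Fq[x]^n\times\Fq[x]$ where $\ba$ has at most $w$ nonzero entries. It is \emph{true} if $\ba\cdot\by=c$, and \emph{false} otherwise. It \emph{holds at column $j$} of $Y$ if $\ba(\alpha_j)\cdot Y_{*,j}=c(\alpha_j)$. Its \emph{length} is
\[
|\ff|=w(\deg\ba+1)+\deg c+1,
\]
where zero is given degree $0$. Put $\gamma=\eps/(2w+4)$ and $g=\lceil\gamma L\rceil$.

\begin{algorithm}[ht]
\caption{PLSwE for sparse systems.}\label{algo:sparse}
\KwIn{the points $\alpha_j$, the matrix $Y$, and $w$, $\eps$, $\tau$}
\KwOut{the solution $\by$, or \textsc{fail}}
\ForEach{set $I$ of $w$ indices and shift $(0,\dots,0,\ell)$ with $|\ell|\le L$}{
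 apply Theorem~\ref{thm:main}, with gap $\gamma L/(w+1)$, to the $L$ conditions ``$\ff$ holds at column $j$'' on the equations $\ff\in\Fq[x]^{w+1}$ supported on $I$\;
 for each listed subspace $U$, compute a reduced basis of $U\cap\Fq[x]^{w+1}$\;
 accept each basis vector $\ff$ that holds at $|\ff|+g+\tau$ columns or more\;
}
\lIf{$n$ accepted equations form a nonsingular system}{\KwRet{its solution}}
\KwRet{\textsc{fail}}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The cost follows from Theorem~\ref{thm:main}. Let $Y^0$ be the matrix before the adversary acts. We first bound the probability of the following event, and then show that it implies the theorem:
\begin{equation}\label{eq:event}
\text{no false sparse equation $\ff$ holds at $|\ff|+g$ columns of $Y^0$.}
\end{equation}

\emph{Probability.} Fix a false equation of degree less than $L$, and condition on the points and columns before column $j$. If $j\notin E_r$, the equation holds there only if $\alpha_j$ is a root of $\ba\cdot\bv-cd\ne0$. If $j\in E_r$, it holds with probability at most $1/q$, unless $(\ba,c)$ vanishes at $\alpha_j$. In both cases the probability is at most $p_0=2(L+h)/|\Omega|$.

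Now fix a support, a pair of degrees, giving a length $\kappa$, and a set $S$ of $\kappa+g$ columns. The equations with this support and at most these degrees form an $\Fq$-space of dimension $\kappa$. Go through $S$ in order, keeping the subspace of the equations that have held so far. If a false equation survives to the end, there are $g$ steps at which the subspace contains a false equation and does not shrink. For $g$ given steps, this has probability at most $p_0^g$.

There are at most $3^L$ choices for $S$ and these steps. So \eqref{eq:event} fails with probability at most $n^wL^23^Lp_0^g\le n^w12^Lp_0^g$. If $C\ge2\cdot24^{1/\gamma}$, then $p_1=24^{1/\gamma}p_0\le C(L+h)/|\Omega|\le1$, and $p_0^g\le24^{-L}p_1$. This gives the stated bound. Assume \eqref{eq:event} from now on.

\emph{Correctness.} An accepted equation $\ff$ holds at $|\ff|+g$ columns of $Y^0$, so it is true. Hence the algorithm returns $\by$ or \textsc{fail}.

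\emph{Success.} Assume \eqref{eq:sparse}. Let $\ff_0$ be a row of the system, supported on $I$, and take $\ell=\deg A-\deg\bb$. Let $\MM$ be the selection given by the columns outside $E$. It contains $\ff_0$, which has shifted degree at most $\deg A$. Any equation $\ff$ of shifted degree at most $\deg A+g$ satisfies
\begin{equation}\label{eq:length}
|\ff|+g+\tau\le\LL_w+w+(w+2)g+\tau\le L-|E|,
\end{equation}
since $w+(w+2)g\le\eps L$ for $L\ge(4w+4)/\eps$.

By Lemma~\ref{lem:gap}(1), there is a subspace $U\ni\ff_0$, spanned by such equations in $\MM$, that is either $\K^{w+1}$ or $g/(w+1)$-separated. These equations are true by \eqref{eq:event} and \eqref{eq:length}. So $U$ does not contain $(\boldsymbol 0,1)$, and it is therefore separated and listed.

A reduced basis of $U\cap\Fq[x]^{w+1}$ consists of true equations of shifted degree at most $\deg A+g$. They hold at all columns outside $E$, so they are accepted by \eqref{eq:length}. Thus every row of the system lies in the $\K$-span of the accepted equations, and the algorithm returns $\by$.
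\end{proof}

When the adversary uses its whole budget, \eqref{eq:sparse} reads $(1-\eps)L\ge\LL_w+|E_r|+2\tau$. By comparison, multiplying a row by an error locator would add $w+1$ to its length for each error. The next result shows that our count is optimal up to $\eps$, even with unlimited computing time.

\begin{proposition}\label{prop:lower}
Let $w\ge2$, $\delta\ge2$ and $\delta'\ge0$, and let $n$ be large enough. Suppose $L\le w\delta+\delta'+|E_r|+2\tau$. For any algorithm there are an adversary and a system, with at most $w$ nonzero entries per row of $A$, $\deg A\le\delta$, $\deg\bb\le\delta'$ and $\Omega=\Fq$, on which it succeeds with probability at most $1/2+2\delta/q$.
\end{proposition}

\begin{proof}
Put $m=\delta+\max\{\delta,\delta'\}+1$ and let $n\ge(w-1)m+2$. Consider the systems
\[
y_1=1,\qquad y_{i+1}=xy_i\quad(1\le i\le n-2),\qquad a_0y_n-\sum_{i=1}^{w-1}a_iy_{im+1}=c .
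\]
Here $a_0$ is monic irreducible of degree $\delta$, $a_1\ne0$ has degree less than $\delta$, the other $a_i$ have degree at most $\delta$, and $\deg c\le\delta'$. The determinant $a_0$ has no root in $\Fq$. There are at least $q^{w\delta+\delta'+1}/(4\delta)$ such systems.

Their last coordinates $y_n=(c+\sum a_ix^{im})/a_0$ are distinct. Indeed, if two coincide, comparing blocks of $m$ coefficients gives $a_0'a_i=a_0a_i'$ and $a_0'c=a_0c'$. The case $i=1$ forces $a_0=a_0'$.

Fix the points. Split the columns outside $E_r$ into two sets $T,T'$ of size at most $\tau$ and a rest of size at most $w\delta+\delta'$. Group the solutions by their values on the rest, and pair them within each group. There are at most $q^{w\delta+\delta'}$ groups, so at most a fraction $4\delta/q$ is left unpaired. For both members of a pair $(\by,\by')$, the adversary shows the values of $\by$ on $T$ and those of $\by'$ on $T'$. The algorithm cannot distinguish them, so its average success probability is at most $1/2+2\delta/q$.
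\end{proof}

\begin{remark}
The points must be random. If $L\le(n-1)\delta$ points are fixed in advance, write $\prod(x-\alpha_j)=P_1\cdots P_{n-1}$ with $\deg P_i\le\delta$. The bidiagonal system $y_1=1$, $y_{i+1}=P_iy_i$ has the same evaluations as the one whose last equation is $y_n=0$.
\end{remark}

\subsection{Scattered errors}

We now allow any nonsingular system. With scattered errors, the known methods either treat the rows separately, which takes $N+D-1+2\tau$ evaluations, or count every damaged column as wrong, which takes $\LL(N,D)+2n\tau$. We reach $\LL(N,D)+\tau$, the count for $\tau$ erased columns, up to $\eps L$. This allows more than half of the entries to be wrong, so some reliable information is unavoidable. We assume that, once $Y$ is fixed, the master obtains the correct vector $\by(\beta)$ at one uniformly random point $\beta\in\Omega$.

\begin{theorem}\label{thm:scattered}
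For every $0<\eps<1$, there are a constant $C$ and an algorithm such that the following holds in the model of scattered errors. Suppose that $L\ge C$, that $\Fq$ has characteristic at least $L$, that $|\Omega|\ge(nL)^{C(1+n/L)}$, and that
\[
(1-\eps)L\ \ge\ \LL(N,D)+\tau .
\]
Given the points, $Y$, $N$, $D$, $\beta$ and $\by(\beta)$, the algorithm uses at most $(nL)^C$ field operations and returns $\by$ with probability at least $1-1/L$.
\end{theorem}

\begin{proof}
Write $\LL=\LL(N,D)$, and note that $N,D\le\LL\le L$. Put
\[
g=\lfloor\eps L/3\rfloor,\qquad m=\lceil6/\eps\rceil,\qquad t=\lfloor g/(2m+2)\rfloor .
\]
For $C$ large we have $mg\ge L$, and $t$ is at least a constant times $L$. Let $S_i$ be the set of correct positions in row $i$, so that $|S_i|\ge\LL+3g$.

We work with vectors $(\varphi_1,\dots,\varphi_n,\psi)$ and the shift $(1-N,\dots,1-N,1-D)$. The vector $\bz=(\bv,d)$ has degree at most $0$. The \emph{condition} $(i,j)$ is $\varphi_i(\alpha_j)=y_{i,j}\psi(\alpha_j)$, and it is \emph{correct} if $j\in S_i$. A set $J$ of at most $m$ rows gives a family of local conditions of size at most $m2^mL$, with one module for each $j$ and each nonempty subset of the conditions $(i,j)$, $i\in J$. The correct conditions of these rows define a selection.

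The proof has three steps. We reduce to a space of bounded dimension, we show that $\bz$ is isolated in it, and we turn this into an algorithm.

\smallskip
\emph{1) Reduction to bounded dimension.} Let $|J|=m$, and consider the correct selection on the $m+1$ coordinates $((\varphi_i)_{i\in J},\psi)$. Its conditions are independent. By \eqref{eq:sum}, its minimal degrees sum to
\[
\sum_{i\in J}|S_i|-m(N-1)-(D-1)>3gm-L\ge(m+1)g .
\]
So the largest exceeds $g$. By Lemma~\ref{lem:gap}(1), the projection of $\bz$ lies in a proper $g/(m+1)$-separated subspace $W_J$.

Let $U^0\subseteq\K^{n+1}$ be the intersection of the preimages of all the $W_J$, or the whole space if $n<m$. It contains $\bz$, so $\psi$ is nonzero on it. Choose $J_0$ such that $\psi$ and the $\varphi_i$, $i\in J_0$, form a system of coordinates on $U^0$. Since each $W_J$ is proper, $|J_0|<m$, and so $\dim U^0\le m$. Let $\MM^0$ be the module of polynomial vectors in $U^0$ that satisfy the correct conditions of the rows in $J_0$.

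\smallskip
\emph{2) Isolation.} We claim that, with probability at least $1-2^{-L}$ and for all choices of the adversary, every vector of $\MM^0$ of degree at most $g$ is proportional to $\bz$.

Suppose not. By Lemma~\ref{lem:gap}(1), there is a subspace $U\ni\bz$ of dimension $u+1\ge2$, spanned by vectors of $\MM^0$ of degree at most $2g$, that is either $U^0$ or $(g/m)$-separated in $\MM^0$. Choose such vectors $\bz_1,\dots,\bz_u$, independent modulo $\bz$. As $\bz$ is primitive, the module $(U\cap\Fq[x]^{n+1})/\Fq[x]\bz$ is free of rank $u$. Fix a basis of it, and let $\Theta\ne0$ be the determinant of the $\bz_l$ in this basis.

The linear forms that vanish at $\bz$ are spanned by the rows of $A\bphi-\bb\psi$. They are also spanned by the forms $\omega_i=d\varphi_i-v_i\psi$. By \eqref{eq:LL}, the forms of one of these two sets take each $\bz_l$ to a polynomial of degree less than $\LL+2g$. Choose $u$ of them that are independent on $U/\K\bz$. Their determinant on the $\bz_l$ is a nonzero multiple of $\Theta$, so
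\begin{equation}\label{eq:theta}
\deg\Theta<u(\LL+2g).
\end{equation}

Next choose $J_1\subseteq J_0$, of size $u$, such that $\psi$ and the $\varphi_i$, $i\in J_1$, are coordinates on $U$. The forms $\omega_i$, $i\in J_1$, are then independent on $U/\K\bz$. Let $\Delta\ne0$ be their determinant on the fixed basis. Up to a constant, it depends only on $U$ and $J_1$. We have $\Delta\Theta=\det(\omega_i(\bz_l))$, so $\deg\Delta\le3mL$. Row $i$ of this determinant is divisible by $\prod_{j\in S_i}(x-\alpha_j)$. If $\Delta$ vanished at fewer than $t$ of the points, then $\Theta$ would have at least $u(\LL+3g-t)$ roots with multiplicity, contradicting \eqref{eq:theta}. So there is a set $T$ of $t$ indices with $\Delta(\alpha_j)=0$ for all $j\in T$.

We show that this is unlikely. Fix $T$ and condition on the points $\alpha_j$ with $j\notin T$. By Lemma~\ref{lem:gap}(2), each $W_J$ is still a $t$-separated subspace after the conditions at $T$ are dropped. It thus comes from the family of error-free conditions at the other points, which does not depend on the adversary or on the points in $T$. By Theorem~\ref{thm:main}, there are $L^{O(1)}$ possibilities for each $W_J$.

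The space $U^0$ is already the intersection of at most $n$ of their preimages, so there are $(nL)^{O(n)}$ possibilities for $(U^0,J_0,J_1)$. By Lemma~\ref{lem:gap}(2) again, $U$ is determined by these and by the sets $S_i\setminus T$, $i\in J_0$. Hence $\Delta$ belongs to a set of at most $(nL)^{O(n)}2^{mL}$ polynomials of degree at most $3mL$, fixed before the points in $T$ are drawn. Summing over $T$, the probability is at most
\[
2^L\,(nL)^{O(n)}\,2^{mL}\left(\frac{3mL}{|\Omega|-L}\right)^{t}.
\]
This is at most $2^{-L}$ for $C$ large, which proves the claim.

\smallskip
\emph{3) The algorithm.} To \emph{test} a subspace, compute polynomial linear equations for it, and check that $(\by(\beta),1)$ satisfies them at $x=\beta$. A subspace containing $\bz$ always passes.

For each $J$ of size $m$, apply Theorem~\ref{thm:main} with gap $t$ to the conditions of the rows in $J$, and test the preimages of the listed subspaces. Let $V$ be the intersection of those that pass. If no test errs, then $\bz\in V\subseteq U^0$. We abort if $\dim V>m$, and we are done if $V$ is a line.

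Otherwise identify $V\cap\Fq[x]^{n+1}$ with $\Fq[x]^{\dim V}$ through a reduced basis. For each set of fewer than $m$ rows, apply Theorem~\ref{thm:main} with gap $t$ to their conditions on this module. Test the listed lines, and return $\bphi/\psi$ for one that passes. For the set $J_0$, one selection is $\MM^0\cap V$, in which $\K\bz$ is $g$-separated by step 2. So this line is listed.

There are $(nL)^{O(1)}$ tests, with equations of degree $(nL)^{O(1)}$. Until a test errs, they do not depend on $\beta$. So some test errs with probability at most $(nL)^{O(1)}/|\Omega|$. For $C$ large, the total failure probability is at most $1/L$.
\end{proof}

\section{Early Termination Strategy}\label{sec:ET}

Algorithm~\ref{algo:sparse} takes no degree bound, and it returns \textsc{fail} rather than a wrong answer when it has too few columns. As in the early termination of Kaltofen and Lee \cite{KL03}, this is due to the randomness of the points. We can therefore run it on a growing stream of evaluations.

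Let $E(L)$ be the set of erroneous columns among the first $L$. We assume that the master knows a bound $\tau(L)$ on the number of adversarial ones. It needs no bound on the number of random ones. With $C$ as in Theorem~\ref{thm:sparse}, taken to be an integer, the strategy is to run Algorithm~\ref{algo:sparse} for $L=C,C+1,\dots$ and to stop at the first output other than \textsc{fail}.

\begin{proposition}\label{prop:ET}
Let the rows of $A$ have at most $w$ nonzero entries. Let $L^*\ge C$, and suppose that $\Fq$ has characteristic at least $L^*$ and that $|\Omega|\ge C(L^*+h)$. With probability at least $1-Cn^w(L^*+h)/|\Omega|$, the following holds.
\begin{enumerate}
\item No wrong answer is returned with $L\le L^*$ evaluations.
\item If some $L\in[C,L^*]$ satisfies $(1-\eps)L\ge\LL_w+|E(L)|+\tau(L)$, then $\by$ is returned with at most $L$ evaluations.
\end{enumerate}
In particular, suppose that $\tau(L)=\lfloor\rho L\rfloor$ and $|E(L)|\le\rho'L$ for all $L$, with $\rho+\rho'+\eps<1$. Then item 2 applies with
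\[
L=L^*=\max\left\{C,\ \left\lceil\frac{\LL_w}{1-\rho-\rho'-\eps}\right\rceil\right\}.
\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:sparse} to the first $L$ columns for each $L\in[C,L^*]$, and add the failure probabilities, using $\sum2^{-L}\le1$. For the last claim, $(1-\eps)L^*\ge\LL_w+(\rho+\rho')L^*$.
\end{proof}

\begin{remark}
For adversarial errors, the stopping bound of \cite{GLZ21} has the denominator $1-\rho-\rho'$ and a numerator larger than $h$, which can be $n\deg A$. For sparse systems, Proposition~\ref{prop:ET} keeps this sensitivity to the actual error rate $\rho'$, up to $\eps$, and removes the dimension from the numerator. For random errors we take $\rho=0$. Every error rate $\rho'<1-\eps$ is then tolerated without being known in advance.
\end{remark}

\end{document}
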